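# An Exact Demand-Query Threshold for Submodular Multi-Agent Contracts in Large Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study optimal contracts in the multi-agent binary-action model, with a monotone submodular reward accessed by value and demand queries. The best known approximation ratio is $2.311$, while the known lower bounds for these oracles only exclude a PTAS.

We determine the best ratio exactly for identical costs, and for large markets, in which every member of an optimal team has a cost that is negligible compared with the optimal utility. In both cases the answer is a constant $\rho^*$, defined by an explicit finite-dimensional maximization. Every ratio above $\rho^*$ is achievable in polynomial time, and every ratio below it requires $\exp(\Omega(n^{1/3}))$ queries. We prove that $1.38<\rho^*\le 3/2$; numerical evaluation suggests $\rho^*\approx1.385$.

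For arbitrary costs we give a polynomial-time $3/2$-approximation. The best ratio for the unrestricted problem therefore lies between $\rho^*$ and $3/2$.

## 1 Introduction

In the multi-agent binary-action model of Dütting, Ezra, Feldman and Kesselheim [DEFK23], which goes back to [BFN06], a principal wants a project to succeed. Each of $n$ agents privately chooses between working at a cost and shirking. If the team $S$ works, the project succeeds with probability $f(S)$. The principal sees only the outcome, so she motivates the agents with shares of the reward. The share an agent needs is his cost divided by his marginal contribution. A good team must therefore have both a large reward and large marginal contributions.

The central case is that of submodular $f$, accessed by value and demand queries. A constant-factor approximation was given in [DEFK23]. Feldman, Schlesinger and Shani [FSS26] lowered the ratio to $3.287+\varepsilon$. Dütting, Li, Talgam-Cohen and Wu [DLTW26] obtained $2.311$ with value queries alone, which to our knowledge is also the best known ratio with demand queries.

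In the other direction, there is no PTAS with demand queries [DEFK25]. The problem is APX-hard even for OXS rewards, for which demand queries are easy to answer [FSS26]. These results show that a demand oracle cannot control marginal contributions perfectly, but they do not say how much is lost.

We determine this loss exactly for large markets and for identical costs, and to within $9\%$ in general.

### 1.1 Our Results

Throughout, rewards are monotone and submodular, and algorithms may use value and demand queries. An instance is *$\delta$-large* if each member of some optimal team has cost at most $\delta$ times the optimal utility. The constant $\rho^*$ is defined in Section 3.

**Large markets and identical costs.** Our first two results match.

**Main Theorem 1** (Algorithm; Theorem 4.1). *For every $\varepsilon>0$ there is a $\delta>0$ such that $\delta$-large instances admit a polynomial-time $(\rho^*+\varepsilon)$-approximation. So do all instances with identical costs.*

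Demand queries yield a small team and a large team whose mixture is as good as the optimum. Pruning these two teams gives a constant ratio, but reaching $\rho^*$ requires more. We turn the small team into part of the large one gradually, charging the two groups of agents different prices. If no team along the way is profitable enough, a differential inequality shows that the mixture was not good to begin with.

**Main Theorem 2** (Lower bound; Theorem 5.1). *For every $\gamma<\rho^*$, a randomized $\gamma$-approximation requires $\exp(\Omega(n^{1/3}))$ queries. This holds even for instances that have identical costs and are $\delta$-large with $\delta=o(1)$.*

We build a reward function for which the differential inequality is tight, and plant in it a team that realizes the mixture. The main difficulty is that a demand query may use arbitrary prices. We therefore make every agent able to serve in both a small and a large team. At any fixed prices, the planted team is then almost certainly beaten by a lottery over ordinary teams.

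**Arbitrary costs.** Expensive agents are indivisible, and this causes an additional loss in our analysis.

**Main Theorem 3** (Theorem 6.1). *For arbitrary costs there is a deterministic polynomial-time $3/2$-approximation.*

Together with Lemma 3.2, Main Theorems 2 and 3 give $1.38<\rho^*\le3/2$. We do not determine the exact threshold for arbitrary costs.

For gross substitutes rewards, demand queries can be simulated by value queries, so both algorithms need only a value oracle. The lower bound is not claimed for that subclass.

### 1.2 Related Work

**Algorithms for multi-agent contracts.** Prices proportional to $\sqrt{c_i}$, inequality (1) below, and the idea of pruning a demand set come from [DEFK23]. Our pruning lemma refines the deletion-chain analysis of [FSS26]. The algorithm of [DLTW26] alternates pruning with greedy refilling and enumerates expensive agents; we use both ideas in a different form.

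**Lower bounds.** Ezra, Feldman and Schlesinger [EFS24] show that a $0.7$ fraction of the optimum is NP-hard to obtain with a value oracle. That result does not apply when demand queries are available. The idea of hiding a team with high marginal contributions from a demand oracle is due to [DEFK25]. Planting a set that looks generic until a query overlaps it heavily is a standard device for value oracles [NW78, Von13].

**Optimization with demand queries.** Badanidiyuru, Dobzinski and Oren [BDO12] show that demand queries solve the natural linear relaxation of knapsack-constrained submodular maximization, with a solution supported on two sets. Lemma 2.2 is their observation, and the greedy step in Section 6 is their rounding step. Our large-market assumption is analogous to the one used in budget-feasible mechanism design [AGN14].

## 2 Model and Preliminaries

**Model.** There is a set $A$ of $n$ agents with costs $c_i\ge0$, and a monotone submodular function $f:2^A\to[0,1]$ with $f(\emptyset)=0$. For $i\in S$ let $f_i(S)=f(S)-f(S-i)$. The cheapest contract under which the team $S$ is a pure Nash equilibrium pays each $i\in S$ the share $c_i/f_i(S)$ [DEFK23]. Here $0/0=0$, and $c/0=\infty$ for $c>0$. The total payment and the principal's utility are
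$$t(S)=\sum_{i\in S}\frac{c_i}{f_i(S)},\qquad g(S)=(1-t(S))f(S).$$
Let $S^\star$ maximize $g$, and let $\mathrm{OPT}=g(S^\star)$. A team $S$ is a $\gamma$-approximation if $\gamma g(S)\ge\mathrm{OPT}$. For randomized algorithms we take expectations.

**Oracles.** A value query returns $f(S)$. A demand query at prices $p\ge0$ returns a maximizer of $f(S)-p(S)$. Our algorithms work under any tie-breaking. Our lower bound holds when ties are broken by any fixed order on teams. Arithmetic operations, and solving equations of degree at most three, count as single steps.

**Scaling.** Multiplying $f$ and the costs by a common factor multiplies $g$ by that factor, so we drop the requirement $f\le1$. Let $I$ be the best utility of a team with at most one member. Then $I\le\mathrm{OPT}\le nI$, because $g(S^\star)\le\sum_{i\in S^\star}(f(\{i\})-c_i)$. We assume $I>0$.

By trying a geometric grid of scalings, an algorithm may assume that $\mathrm{OPT}$ lies in a prescribed interval $[\gamma,\gamma']$. Any team with utility above $1$ is then a $\gamma'$-approximation.

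**Weights and densities.** Submodularity gives $\sum_{i\in S}f_i(S)\le f(S)$. By Cauchy–Schwarz,
$$\Big(\sum_{i\in S}\sqrt{c_i}\Big)^2\le t(S)f(S),\qquad\text{so}\qquad g(S)\le f(S)-\Big(\sum_{i\in S}\sqrt{c_i}\Big)^2. \tag{1}$$

Our algorithms fix a small $\eta>0$ and give agent $i$ the *weight* $w_i=\sqrt{c_i}+\eta/n$. His *density* in $S$ is $f_i(S)/w_i$. Agents of total weight $a$ whose densities are at least $\lambda$ are paid at most $a/\lambda$ in total.

The *pruning chain* of $S$ is the sequence of teams obtained by repeatedly deleting an agent of minimum density. For $x\ge0$ define
$$\Gamma(x)=\max_{1\le s\le2}\big(s(2-s)+sx\big)=\begin{cases}(1+x/2)^2,&x\le2,\\ 2x,&x\ge2.\end{cases}$$
This function is convex with slope in $[1,2]$. It satisfies $\Gamma(x)\le(1+x/2)^2$ and $\Gamma(x)-x^2\le4/3$.

**Lemma 2.1** (Pruning). *Suppose that all weights in $S$ are at most $h$, and that every team in the pruning chain of $S$ has utility at most $1$. Let $U=\sqrt{1+h^2/4}$. Then*
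$$f(S)\le U^2\,\Gamma(w(S)/U)\le(U+w(S)/2)^2 .$$

*Proof.* Let $x=w(S)$, and assume $v=f(S)>0$. Let $\psi$ be the piecewise linear function through the (weight, reward) points of the chain. Deletions only raise densities, so $\psi$ is concave. Write $\psi'$ for its left derivative.

On a piece of slope $\lambda>0$, the function $(1-y/\lambda)\psi(y)$ is quadratic in $y$ with leading coefficient $-1$. It is at most $1$ at both ends, since all densities in those two teams are at least $\lambda$. The piece has length at most $h$, so the function is at most $U^2$ throughout.

Fix $p\in(0,1)$, and let $y$ be the largest point of $(0,x]$ with $y\le p\,\psi'(y)$. Then $(1-p)\psi(y)\le U^2$. All slopes to the right of $y$ are at most $y/p$, so
$$v\le\psi(y)+\frac{y(x-y)}p\le \frac{U^2}{1-p}+\frac{x^2}{4p}.$$
Taking $p=x/(x+2U)$ gives $v\le(U+x/2)^2$.

It remains to exclude $v>2Ux$ when $x\ge2U$. Take $p=1/2$. Concavity would give $2U^2\ge\psi(y)\ge vy/x>2Uy$, so $y<U\le x/2$. Then $v\le2U^2+2U(x-U)=2Ux$, a contradiction. ∎

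Apply the lemma to $S^\star$ with $\mathrm{OPT}$ scaled to $1$, let $\eta\to0$, and use (1). This gives
$$f(S^\star)\le4\,\mathrm{OPT}+\max_{i\in S^\star}c_i. \tag{2}$$

**Lemma 2.2** (Two-team relaxation; cf. [BDO12]). *Given $H\subseteq G\subseteq A$ and $x>0$ with $x\ge w(H)$, one can compute in polynomial time teams $C,D$ between $H$ and $G$, and a number $\theta\in[0,1)$, with the following properties.*

1. *$w(C)\le x$. Either $C=D$ and $\theta=0$, or $w(D)>x$ and $(1-\theta)w(C)+\theta w(D)=x$.*
2. *$(1-\theta)f(C)+\theta f(D)\ge f(S)-\eta$ for every $S$ with $H\subseteq S\subseteq G$ and $w(S)\le x$.*

*Proof.* If $w(G)\le x$, take $C=D=G$. Otherwise use price $0$ on $H$, price $\lambda w_i$ on $G\setminus H$, and prohibitive prices elsewhere. By monotonicity we may add $H$ to every answer. The team $G$ is optimal for $\lambda=0$, and $H$ is optimal for large $\lambda$.

Bisection finds $\lambda<\lambda'\le\lambda+\eta/x$ with answers $D$ and $C$, respectively, such that $w(C)\le x<w(D)$. For $S$ as in the statement,
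$$f(D)\ge f(S)+\lambda(w(D)-x),\qquad f(C)\ge f(S)+\lambda(w(C)-x)-\eta.$$
Average these inequalities with the $\theta$ determined by the first property. ∎

## 3 The Threshold

In this section we define $\rho^*$ and state the analytic facts about it that we need. The proofs are in Appendix A.

The following picture motivates the definition. Suppose that no team has utility above $1$, and that the large team $D$ has weight $X$ and reward $V$. Take a part of the small team $C$ with reward $u$, and add a $\beta$ fraction of $D$.

In the worst case the reward becomes $F=u+\beta(V-u)$, the new members are paid $\beta X^2/(V-u)$, and the old marginal contributions shrink by the factor $1-\beta$. The total payment must still be at least $1-1/F$. This forces the part of $C$ to have been expensive already, and so forces $C$ to have large weight.

Formally, fix $X>0$ and $V$ with $1+X<V\le\Gamma(X)$. Let $s_0$ be the unique number in $(1,\min\{2,1+X/2\}]$ with $V=s_0(2-s_0)+s_0X$. Put $u_0=s_0(2-s_0)\in[0,1)$. The line through $(0,u_0)$ and $(X,V)$ lies on or below $\Gamma$. For $u\in[u_0,V)$ define
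$$\Psi(u,\beta)=(1-\beta)\left(1-\frac1{u+\beta(V-u)}-\frac{\beta X^2}{V-u}\right),$$
$$P(u)=\max_{0\le\beta\le1}\Psi(u,\beta),\qquad \xi(u)=\Big(2\int_{u_0}^uP\Big)^{1/2},$$
where $1/0=\infty$.

**Definition.** The segment from $(x_0,v_0)$ to $(X,V)$ is *admissible* if
$$1+X<V\le\Gamma(X),\qquad u_0\le v_0<V,\qquad \xi(v_0)\le x_0<X,\qquad v_0\le\Gamma(x_0).$$
The constant $\rho^*$ is the supremum of $v-x^2$ over all points $(x,v)$ on admissible segments.

**Lemma 3.1** (Shape of $P$ and $\xi$).

1. *$P$ is continuous and nondecreasing, and $P(u_0)=0$. On $(u_0,V)$ it is positive and continuously differentiable.*
2. *For $u>u_0$ the maximizer $\beta(u)$ is unique, at most $1/2$, and nonincreasing in $u$.*
3. *If $\beta(u)>0$, then $P$ is convex on $[u_0,u]$.*
4. *If $\xi(u)\ge u-1$, then $\xi$ is convex on $[u_0,u]$.*

**Lemma 3.2.** *$\rho^*>1.38$.*

**Lemma 3.3** (Extremal segments). *Let $(x,v)$ lie on an admissible segment, with $v-x^2>11/8$. The left endpoint can be moved along the same line to a point $(x_0,v_0)$ such that $0<x_0=\xi(v_0)<x<X$, the function $\xi$ is convex on $[u_0,v_0]$, and $\xi'(v_0)\le(X-x_0)/(V-v_0)$.*

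The best parameters we found numerically are near $X=3/2$, $V=49/16$ and $v_0=1.2$, and give about $1.385$. We do not prove that they are optimal, and no result depends on this estimate.

## 4 An Optimal Algorithm for Large Markets

**Theorem 4.1.** *For every $\varepsilon>0$ there are $\delta>0$ and a deterministic algorithm, running in time polynomial in $n$ and $1/\varepsilon$, that gives a $(\rho^*+\varepsilon)$-approximation on $\delta$-large instances. For identical costs the same ratio is achievable on all instances, in polynomial time for fixed $\varepsilon$.*

We show that the algorithm either finds a team of utility above $1$, or certifies that the segment joining the two teams of Lemma 2.2 is nearly admissible. Here $\eta$ is small with $1/\eta$ an integer, and $O(\cdot)$ hides absolute constants.

### 4.1 The Algorithm

Let $G=\{i:\sqrt{c_i}\le\eta\}$, so that all weights in $G$ are at most $2\eta$. For every $x\in\{\eta,2\eta,\dots,4\}$ do the following.

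1. Compute $C,D,\theta$ by Lemma 2.2, with $H=\emptyset$.
2. Record the pruning chains of $C$ and $D$. Stop if a recorded team has utility above $1$.
3. Put
$$x_0=w(C),\quad X=w(D),\quad v_0=\frac{f(C)}{1+\eta^2},\quad V=\frac{f(D)}{1+\eta^2},\quad v=(1-\theta)v_0+\theta V.$$
 If $v-x^2>1.38$, run the exchange procedure below.

The output is the best recorded team.

In Step 3, Lemma 2.1 gives $v_0\le\Gamma(x_0)\le8$ and $V\le\Gamma(X)$. If the procedure is called, then $v>\Gamma(x)+1/25$. Hence $(x,v)$ is an interior point of the segment from $(x_0,v_0)$ to $(X,V)$, whose slope exceeds $1$. It follows that
$$V>1+X,\qquad V-v_0>\tfrac1{25},\qquad X>x+\tfrac1{50},\qquad X>\tfrac13,\qquad v_0>u_0. \tag{3}$$
The third and fourth inequalities use $\Gamma(X)\ge V\ge v$. If the last one failed, the segment would lie on or below the line through $(0,u_0)$ and $(X,V)$, and hence on or below $\Gamma$.

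### 4.2 The Exchange Procedure

Treat $C$ and $D$ as disjoint, by making two interchangeable copies of each common agent. This preserves monotonicity and submodularity.

The procedure maintains sets $C'\subseteq C$ and $D'\subseteq D$, and a number $u$. Initially $C'=C$, $D'=\emptyset$ and $u=v_0$. Write
$$S=C'\cup D',\quad b=w(D'),\quad s=\frac{V-u}X,\quad \bar b=\beta(u)X,\quad F=u+s\bar b.$$
Note that $s\le s_0\le2$. Each round has three steps.

1. Repeat the following until neither case applies.
 - If $f(S)<F-2\eta s$, add to $D'$ an agent of $D\setminus D'$ maximizing $(f(S+i)-f(S))/w_i$.
 - Otherwise, if some agent of $D'$ has density below $(1-50\eta)(V-F)/(X-b)$, delete him.
2. Record $S$. Stop if $C'=\emptyset$.
3. Choose $i\in C'$ of minimum density. Decrease $u$ by $\Delta=f_i(S)/(1-\beta(u))$, and delete $i$. Stop if $u\le u_0$.

A recorded team never contains both copies of an agent, because the copy in $D'$ would have density zero.

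**Lemma 4.2** (Invariants). *While the procedure runs, $b\le\bar b$ and $f(S)\ge u+sb$. It takes time polynomial in $n$ and $1/\eta$.*

*Proof.* Both invariants hold initially. The second is equivalent to $(V-f(S))/(X-b)\le s$.

Since $f(S\cup D)\ge V$, an added agent contributes at least $(V-f(S))/(X-b)$ per unit of weight. An addition therefore does not raise this ratio. Before an addition we have $sb\le f(S)-u<s(\bar b-2\eta)$, so the first invariant survives too.

An agent deleted from $D'$ has density below $(V-F)/(X-\bar b)=s$, so such a deletion preserves both invariants.

In Step 3, $\bar b$ does not decrease, by Lemma 3.1. The quantity $u+sb$ falls by $\Delta(1-b/X)\ge f_i(S)$. So the invariants survive this step as well.

There are at most $n+1$ rounds. Within Step 1, consider the potential
$$f(S)+(1-25\eta)(V-F)\ln(X-b).$$
Since $X-b\ge X/2>1/6$, we have $w_i/(X-b)\le12\eta$. Let $\mu=(V-F)w_i/(X-b)$. An addition raises the first term by at least $\mu$ and lowers the second by at most $(1-13\eta)\mu$. A deletion lowers the first by at most $(1-50\eta)\mu$ and raises the second by at least $(1-37\eta)\mu$.

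Each move thus gains at least $13\eta\mu$. Moreover $V-F\ge(V-v_0)/2>1/50$, $w_i\ge\eta/n$ and $X\le n$. The potential varies in a range of length $O(V)=O(n)$, which bounds the number of moves. ∎

**Lemma 4.3** (Certificate). *If every recorded team has utility at most $1$, then $\xi(v_0)^2\le x_0^2+O(\eta)$.*

*Proof.* Consider a recorded team $S$. Since $P(u)>0$, we have $F>1$ and $\bar b/s<1$. Also $f(S)\ge F-4\eta$, so $g(S)\le1$ implies $t(S)\ge1-1/F-O(\eta)$.

Because $b\le\bar b\le X/2$, the agents of $D'$ are paid at most
$$\frac{b(X-b)}{(1-50\eta)(V-F)}\le\frac{\bar b(X-\bar b)}{(1-50\eta)(V-F)}\le\frac{\bar b}s+O(\eta).$$
Hence, for some $E=O(\eta)$ that does not depend on the round, the agents of $C'$ are paid at least
$$1-\frac1F-\frac{\bar b}s-E=\frac{P(u)}{1-\beta(u)}-E.$$

If $C'=\emptyset$, this gives $P(u)\le E$. Otherwise, let $i$ be the agent chosen in Step 3. If $f_i(S)>0$, the agents of $C'$ are paid at most $w(C')w_i/f_i(S)$, and therefore
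$$\Delta\,(P(u)-E)\le w(C')\,w_i.$$
This inequality is trivial when $f_i(S)=0$.

Since $P$ is nondecreasing, $w(C')w_i$ bounds the integral of $P-E$ over the part of $[u_0,v_0]$ crossed in this round. If the procedure stops with $C'=\emptyset$, then $P\le E$ on the part not crossed. Summing over rounds,
$$\int_{u_0}^{v_0}P\le Ev_0+\frac{x_0^2+\sum_{i\in C}w_i^2}{2}\le\frac{x_0^2}2+O(\eta).\qquad∎$$

### 4.3 Putting It All Together

*Proof of Theorem 4.1.* Assume $\varepsilon\le1/2$. Theorems 5.1 and 6.1, whose proofs do not use this section, give $\rho^*\le3/2$. Scale so that $\mathrm{OPT}\in[\rho^*+\varepsilon/2,\rho^*+\varepsilon]$, and put $\delta=\eta^2/2$. Then we may take $S^\star\subseteq G$, and (2) gives $f(S^\star)<9$.

By (1), some iteration has $w(S^\star)\le x\le w(S^\star)+\eta$. Suppose that no recorded team has utility above $1$. In that iteration, Lemma 2.2 and (1) give
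$$\mathrm{OPT}\le v-x^2+O(\eta).$$

If $v-x^2\le1.38$, then $v-x^2<\rho^*$ by Lemma 3.2. Otherwise, replace $x_0$ by $\max\{x_0,\xi(v_0)\}$. By Lemma 4.3 this moves it by $O(\sqrt\eta)$, and by (3) the new segment is admissible. So in both cases $\mathrm{OPT}\le\rho^*+O(\sqrt\eta)$. This is a contradiction when $\eta$ is a sufficiently small multiple of $\varepsilon^2$.

Now suppose that all costs equal $c$. If $c\le\delta\,\mathrm{OPT}$, the instance is $\delta$-large. Otherwise, (1) and subadditivity give
$$|S^\star|^2c\le f(S^\star)\le|S^\star|(\mathrm{OPT}+c),$$
so $|S^\star|<1+1/\delta$. It suffices to try all teams of at most this size as well. ∎

## 5 A Matching Lower Bound

**Theorem 5.1.** *For every $\gamma<\rho^*$ there is $\kappa>0$ such that the following holds for infinitely many $n$. No randomized algorithm making at most $\exp(\kappa n^{1/3})$ value and demand queries achieves a $\gamma$-approximation on all $n$-agent instances that have identical costs and are $O(n^{-2/3})$-large.*

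We construct a reference function $f_0$ under which every team has utility at most $1+o(1)$. Its agents are divided into blocks. Agents spread over many blocks act as the small team, and a full block acts as the large team. We then plant a random team that behaves like a mixture of the two, and show that queries almost never notice it.

### 5.1 The Hard Family

By Lemmas 3.2 and 3.3, fix an extremal segment as in Lemma 3.3 and a point
$$(x,v)=(1-\theta)(x_0,v_0)+\theta(X,V),\qquad 0<\theta<1,$$
with $v-x^2>\max\{\gamma,11/8\}$.

**The residual curve.** Put $R(a)=V-\xi^{-1}(a)$ for $0\le a\le x_0$. Let $J=\lceil\sqrt V/x_0\rceil$, and extend $R$ by
$$R(a)=R(jx_0)\Big(1-\frac{a-jx_0}X\Big)_+ .$$
This formula is used on $[jx_0,(j+1)x_0]$ for $1\le j<J$, and on $[Jx_0,\infty)$ for $j=J$. Thus $R$ vanishes exactly when $a\ge a_{\max}:=Jx_0+X$.

For $0<a<a_{\max}$ let $\ell(a)=R(a)/|R'(a)|$, using right derivatives. On $(0,x_0)$, Lemma 3.3 says that $R$ is convex with $|R'|\ge R(x_0)/(X-x_0)$. This gives $R(a)\le|R'(a)|(X-a)$ there. Consequently $R$ is convex everywhere, and $\ell(a)\le X-(a\bmod x_0)$. Integrating $1/\ell$, we get for all $a,z\ge0$
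$$R(a+z)\le e^{-z/X}R(a),\qquad R(a+x_0)\le(1-x_0/X)R(a). \tag{4}$$

**Lemma 5.2.** *Let $0\le a<Jx_0$, let $\beta_1,\beta_2,\ldots$ be finitely many numbers in $[0,1)$, and let $\pi=\prod_l(1-\beta_l)$. With $a\ell(a)=0$ at $a=0$,*
$$\frac{a\ell(a)+X^2\sum_l\beta_l(1-\beta_l)}{R(a)\pi}\ge1-\frac1{V-R(a)\pi}.$$

*Proof.* Let $\beta=1-\pi$. Then $\beta(1-\beta)\le\sum_l\beta_l(1-\beta_l)$, so it suffices to treat a single number $\beta$.

Suppose $a\le x_0$, using the left derivative if $a=x_0$. With $u=V-R(a)$ we have $a\ell(a)/R(a)=\xi(u)\xi'(u)=P(u)$. The claim is then exactly $P(u)\ge\Psi(u,\beta)$.

Now let $a=jx_0+b$ with $j\ge1$ and $0\le b<x_0$. Then
$$R(a)=R(x_0)(1-x_0/X)^{j-1}(1-b/X),$$
$$a\ell(a)=a(X-b)\ge x_0\,\ell(x_0^-)+(j-1)x_0(X-x_0)+b(X-b).$$
Apply the previous case at $x_0$, with $j-1$ additional numbers $\beta_l$ equal to $x_0/X$ and one equal to $b/X$. ∎

**Parameters.** We choose the parameters in the following order.

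- $\eta\in(0,x_0]$ is small enough that $v/(1+\eta)-x^2>\gamma$, $2\eta<X$, and $V-R(2\eta)(1-2\eta/X)\le1$. The last condition is possible because $V-R(0)=u_0<1$. Put $X'=(1+\eta)X$ and $x'=(1+\eta)x$.
- $\zeta>0$ is small, $x/\zeta$ is an integer, and $6\zeta\le\eta(1-\theta)x_0^2/x'$. Put $K=\lceil a_{\max}/\zeta\rceil$.
- $k$ is a large multiple of $x/\zeta$. Put $\omega=x/k$, $m=K+\lceil X'/\omega\rceil+1$, and $X''=(m-K)\omega\ge X'+\omega$.

Asymptotic notation in this section refers to $k\to\infty$ with the other parameters fixed.

There are $k^2$ *blocks* of $m$ agents each, so $n=\Theta(k^3)$. Every agent has cost $\omega^2$. The blocks are divided into $k$ *groups* of $k$ blocks. The *hidden team* $T$ consists of one uniformly random agent from each group, chosen independently. A block that meets $T$ is a *host*.

**The reference function.** For a team $S$ with $n_l$ members in block $l$, define
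$$\bar a=\omega\sum_l\min\{n_l,K\},\qquad b_l=\omega(n_l-K)_+,\qquad \pi=\prod_l\Big(1-\frac{b_l}{X''}\Big),$$
$$f_0(S)=V-R(\bar a)\,\pi-u_0\Big(1-\frac{\omega|S|}\eta\Big)_+ .$$

**The planted function.** For a host $l$, let $y_l=1$ if $S$ contains its hidden agent, and let $y_l=\min\{n_l,K\}/K$ otherwise. Put
$$\nu=\omega\sum_{\text{hosts }l}\min\{n_l,K\},\qquad y=\omega\sum_{\text{hosts }l}y_l.$$
Split $\bar a$ into three parts:
$$a=\bar a-(\nu-\zeta)_+,\qquad h=\min\{y,(\nu-\zeta)_+\},\qquad d=\bar a-a-h.$$
Note that $h\le x$. Let $r=(\omega|S\cap T|-\zeta)_+$, which is at most $h$. Finally, define
$$Q(a)=(1-\theta)R(a+x_0),\qquad W(a,h,d)=\Big[\Big(1-\frac h{x'}\Big)R(a)+\frac h{x'}Q(a)\Big]e^{-d/X'},$$
$$\chi=\Big(1-\frac{\omega|S|-r}\eta\Big)_+\Big(1-\frac r{x'}\Big),\qquad f_T(S)=V-W(a,h,d)\,\pi-u_0\chi .$$

If $\nu\le\zeta$, then $f_T(S)=f_0(S)$. Beyond this threshold, hidden agents contribute linearly through $h$. The coordinate $d$ and the fractional values $y_l$ let their block-mates replace them gradually, which is what preserves submodularity.

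### 5.2 Submodularity

**Lemma 5.3.**

1. *Moving mass from $d$ to $a$, or from $d$ to $h$, does not increase $W$.*
2. *$W(a+z,0,d)\le W(a,z,d)$ for $0\le z\le x_0$.*
3. *$e^{-\omega/X'}\le1-\omega/X''$.*

*Proof.* We have $-\partial_dW=W/X'$. By (4), $-\partial_aW\ge W/X$. Also by (4),
$$Q\le(1-\theta)(1-x_0/X)R=(1-x/X)R.$$
Thus $(R-Q)/x'\ge R/X'$, and so $-\partial_hW\ge W/X'$. This proves the first claim.

Let $\Lambda=R(a)-R(a+x_0)$, which is at least $x_0R(a)/X$. Then $R(a)-Q(a)=\theta R(a)+(1-\theta)\Lambda\le x\Lambda/x_0$. By convexity,
$$R(a)-R(a+z)\ge z\Lambda/x_0\ge z\,(R(a)-Q(a))/x'.$$
This is the second claim. The third follows from $1-e^{-z}\ge z/(1+z)$. ∎

**Lemma 5.4.** *The functions $f_0$ and $f_T$ are normalized, monotone and submodular, with values in $[0,V]$.*

*Proof.* We treat $f_T$; the function $f_0$ is the case with no hosts. Normalization follows from $R(0)=V-u_0$.

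Call a function $Z$ on a box *diminishing* if it is nonnegative and nonincreasing, and $Z(z)-Z(z+\sigma)$ is nonincreasing in $z$ for every vector $\sigma\ge0$. Products of diminishing functions are diminishing. The bracket in $W$ is diminishing, since $R$ and $Q$ are convex and nonincreasing, and $R-Q$ is nonnegative and nonincreasing. Hence $Z=W\pi$ is a diminishing function of $(a,h,d,(b_l)_l)$.

Adding an agent $i$ of block $l$ to $S$ changes these coordinates by one of three steps.

- **(A)** If $n_l<K$, and either $l$ is not a host or $\nu<\zeta$, then $a$ grows by $\omega$. Here we use that $\nu$ and $\zeta$ are multiples of $\omega$.
- **(H)** If $n_l<K$, $l$ is a host and $\nu\ge\zeta$, then $h$ grows by some $p\in[0,\omega]$ and $d$ grows by $\omega-p$. Explicitly, $p=\min\{\omega,\ \delta_y+(y-\nu+\zeta)_+\}$, where $\delta_y\le\omega$ is the increase in $y$.
- **(B)** If $n_l\ge K$, then $b_l$ grows by $\omega$.

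All steps are nonnegative, so $Z$ is nonincreasing in $S$.

Let $S\subseteq S'$ and $i\notin S'$. From $S$ to $S'$, the step of $i$ can only move forward in the order (A), (H), (B). Within (H), $p$ can only decrease, because $\delta_y$ and $y-\nu$ are nonincreasing in the team.

Since $Z$ is diminishing, the step that $i$ takes at $S'$ would lower $Z$ at least as much if it were taken at $S$. It remains to check that the step actually taken at $S$ lowers $Z$ at least as much again. There is nothing to check if the two steps are equal. The other cases follow from Lemma 5.3.

- If both steps are of type (H), use part 1.
- If the step at $S$ is (A) or (H) and the step at $S'$ is (B), then $b_l=0$ at $S$. Use parts 1 and 3.
- If the step at $S$ is (A) and the step at $S'$ is (H), then $h=d=0$ at $S$. Use parts 2 and 1.

So $-W\pi$ is monotone and submodular in $S$.

The same argument applies to $\chi$, which is a diminishing function of $(\omega|S|-r,\ r)$. Each step adds $\omega$ to one of these two coordinates. It can only switch from the first to the second, and only if $r=0$ at $S$. In that case the first kind of step lowers $\chi$ at least as much, since $\eta,\omega\le x'$. ∎

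### 5.3 The Utility Gap

Write $g_0$ and $g_T$ for the utilities under $f_0$ and $f_T$.

**Lemma 5.5.** *If $\zeta$ is small enough, then $g_T(T)\ge\gamma'$ for a constant $\gamma'>\gamma$ independent of $k$ and $T$. Every team $S$ satisfies $g_0(S)\le1+o(1)$.*

*Proof.* At $T$ we have $a=\zeta$, $h=r=x-\zeta$, $d=0$ and $\pi=1$. Each member has marginal contribution $\omega v_\zeta/x'$, where
$$v_\zeta=R(\zeta)-Q(\zeta)+u_0(1-\zeta/\eta).$$
As $\zeta\to0$, this tends to $V-(1-\theta)R(x_0)=v$. The total payment is $xx'/v_\zeta$. The reward is at least the sum of the marginal contributions, which is $v_\zeta/(1+\eta)$. For small $\zeta$ we get $g_T(T)\ge v_\zeta/(1+\eta)-x^2>\gamma$.

Now consider $f_0$. If $\omega|S|\le2\eta$, then $f_0(S)\le1$ by the choice of $\eta$. If $\omega|S|\ge\sqrt V$, then $g_0(S)\le0$ by (1). In the remaining range, the last term of $f_0$ vanishes on $S$ and on every $S-i$.

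Suppose that $\pi=0$. Either some member has zero marginal contribution, or $S$ is a single full block. In the latter case $t(S)\ge X^2/R(0)\ge1-1/V$, by Lemma 5.2 with $a=0$ and $\beta_1\to1$. In both cases $g_0(S)\le1$.

Suppose that $\pi>0$. Call a block *heavy* if $b_l>\eta X$. The number $N$ of heavy blocks is $O(1)$. Put $a^\circ=(\bar a-\omega(KN+1))_+$, so that $\bar a-a^\circ=o(1)$. We bound payments from below.

- If $n_l\le K$ and $a^\circ>0$, convexity bounds the marginal contribution of each member in block $l$ by $\omega|R'(a^\circ)|\pi$. He is paid at least $\omega\,\ell(a^\circ)/(R(a^\circ)\pi)$.
- If $n_l>K$, each member in block $l$ is paid at least $\omega(X''-b_l)/(R(a^\circ)\pi)$. If the block is not heavy, then $X''-b_l\ge X$, which bounds $\ell$.

Charge $\min\{n_l,K\}$ members of each non-heavy block at the first rate. They number at least $a^\circ/\omega$. Charge another $b_l/\omega$ members of each block at the second rate. With $\beta_l=b_l/X''$, Lemma 5.2 gives
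$$t(S)\ge\frac{a^\circ\ell(a^\circ)+X^2\sum_l\beta_l(1-\beta_l)}{R(a^\circ)\pi}\ge1-\frac1F,\qquad F=V-R(a^\circ)\pi.$$
By uniform continuity of $R$, we have $f_0(S)\le F+o(1)$. Hence $g_0(S)\le f_0(S)\min\{1,1/F\}\le1+o(1)$. ∎

### 5.4 Queries Do Not Detect the Hidden Team

**Lemma 5.6** (Value queries). *For every fixed $S$, we have $f_T(S)=f_0(S)$ with probability $1-e^{-\Omega(k)}$. If $S$ meets $O(k)$ blocks, then with this probability the two functions agree on all subsets of $S$.*

*Proof.* If $S$ meets at least $k+(a_{\max}+\eta)/\omega$ blocks, its members in non-host blocks already force both values to equal $V$.

Otherwise $S$ meets $O(k)$ blocks. The number of hosts among them is a sum of $k$ independent indicators with total mean $O(1)$. By Hoeffding's inequality, it exceeds $\zeta/(K\omega)=\Omega(k)$ with probability $e^{-\Omega(k)}$. If it does not, then $\nu\le\zeta$ on every subset of $S$. ∎

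Fix prices $p$, and sort the agents by price, breaking ties in a fixed way. Put $\tau=\zeta/x$. Call $T$ *typical for $p$* if, for every $j$, it contains at most $kj/n+\tau k$ of the first $j$ agents. By Hoeffding's inequality and a union bound, $T$ is typical with probability $1-e^{-\Omega(k)}$.

**Lemma 5.7** (Demand queries). *If $T$ is typical for $p$, then every $S$ with $f_T(S)>f_0(S)$ satisfies*
$$f_T(S)-p(S)<\max_{S'}\big(f_0(S')-p(S')\big).$$

*Proof.* We remove hidden agents from $S$ and replace them by a random set that is as valuable in expectation and cheaper.

*The team $S$.* Since $\eta\le x'$, we have $\chi\ge(1-\omega|S|/\eta)_+$. The hypothesis therefore gives $W(a,h,d)\pi<R(\bar a)\pi$. So $\pi>0$ and $\bar a<a_{\max}$. In particular, $S$ meets $O(k)$ blocks and $f_T(S)<V$.

Moreover $h>x_0$, since otherwise Lemma 5.3 gives $W(a,h,d)\ge W(\bar a,0,0)=R(\bar a)$. Put $q=h/x'$, so that $x_0/x'<q<1$.

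*Removing hidden agents.* Let $T_0$ be the set of hidden members of $S$ in blocks with $n_l\le K$. Every host that contains no agent of $T_0$ has $y_l=\min\{n_l,K\}/K$. Hence
$$h\le y\le\omega|T_0|+\bar a/K\le\omega|T_0|+\zeta.$$
Choose $T_1\subseteq T_0$ with $h-3\zeta\le\omega|T_1|\le h-2\zeta$, and let $S^-=S\setminus T_1$. The team $S^-$ has the same $\pi$ as $S$. Its value $a^-$ of $\bar a$ is at least $a+d$. Since $\omega|T_1|\le\omega|T_0|-\zeta\le r$, we also have $\omega|S^-|\ge\omega|S|-r$.

*The replacement.* Let $A'$ consist of the $n'=(1-o(1))n$ agents in blocks disjoint from $S$. Let $L$ be the $\lceil qn'\rceil$ cheapest of them, with average price $\bar p$. If $\bar p=0$, then $L$ is free and $f_0(L)=V>f_T(S)$, which proves the claim. So assume $\bar p>0$, and draw $Y$ as follows.

- With probability $\theta$, let $Y$ be the intersection of $L$ with a uniformly random block of $A'$. Its expected size is at least $qm$ and at most $qm+o(1)$.
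- With probability $1-\theta$, let $Y$ consist of $\lceil qx_0/\omega\rceil$ agents of $L$ from distinct blocks, chosen greedily by price.

*Its value.* In the first case, adding $j$ agents of one new block multiplies $R(\bar a)\pi$ by at most $1-j/m$. Indeed, this product is convex in $j$ by the proof of Lemma 5.4, and it vanishes at $j=m$. In the second case, the product becomes at most
$$R(a^-+qx_0)\pi\le\big[(1-q)R(a^-)+qR(a^-+x_0)\big]\pi.$$
So its expected value at $S^-\cup Y$ is at most
$$\big[(1-q)R(a^-)+qQ(a^-)\big]\pi=W(a^-,h,0)\,\pi\le W(a,h,d)\,\pi,$$
where the last step uses Lemma 5.3.

Adding $Y$ multiplies the last term of $f_0$ by at most $(1-\omega|Y|/\eta)_+$. In each of the two cases this has expectation at most $1-q$, because $\eta\le x_0\le m\omega$. Also $1-q\le1-r/x'$. Altogether,
$$\mathbb E\,f_0(S^-\cup Y)\ge f_T(S).$$

*Its price.* In the second case, each chosen agent is among the $O(k^2)=o(|L|)$ cheapest agents of $L$, so his price is at most $(1+o(1))\bar p$. We have $m\omega=X'+o(1)$ and $\theta X'+(1-\theta)x_0=x'-\eta(1-\theta)x_0$. Therefore
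$$\mathbb E\,p(Y)\le\big(h-q\eta(1-\theta)x_0+o(1)\big)\frac{\bar p}\omega\le\big(h-6\zeta+o(1)\big)\frac{\bar p}\omega .$$

For $z\in(0,1]$, let $\Pi(z)$ be the price of the $\lceil zn'\rceil$-th cheapest agent of $A'$, and let $\Pi(z)=0$ for $z\le0$. By typicality, the $i$-th cheapest hidden agent has overall rank at least $(i/k-\tau)n$. For large $k$, his price is therefore at least $\Pi(i/k-2\tau)$. Hence
$$p(T_1)\ge k\int_0^{z_1}\Pi,\qquad z_1=\frac{|T_1|}k-2\tau\ge\frac{h-5\zeta}x .$$
By the choice of $\zeta$, we have $(h-5\zeta)/x=(1+\eta)q-5\tau\ge q+\tau$. So the average of $\Pi$ on $[0,z_1]$ is at least $\bar p$, and
$$p(T_1)\ge(h-5\zeta)\,\bar p/\omega>\mathbb E\,p(Y).$$
Some outcome of $S^-\cup Y$ thus has $f_0-p$ strictly above $f_T(S)-p(S)$. ∎

### 5.5 Putting It All Together

*Proof of Theorem 5.1.* Fix a deterministic algorithm and run it on $f_0$. This determines its queries, their answers and its output, independently of $T$.

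By Lemma 5.6, each value query has the same answer under $f_T$, except with probability $e^{-\Omega(k)}$.

Consider a demand query $p$ with answer $S_0$. Except with probability $e^{-\Omega(k)}$, the team $T$ is typical for $p$ and $f_T(S_0)=f_0(S_0)$. Lemma 5.7 then shows that $S_0$ maximizes $f_T-p$, and that every maximizer of $f_T-p$ also maximizes $f_0-p$. So $S_0$ is again the first maximizer in the fixed order.

Finally, let $S$ be the output. If $\omega|S|\ge\sqrt V$, then $g_T(S)\le0$ by (1). Otherwise, Lemma 5.6 gives $g_T(S)=g_0(S)$ except with probability $e^{-\Omega(k)}$.

For small enough $\kappa$, a union bound and Lemma 5.5 show that the expected utility over $T$ is at most $1+o(1)$. Averaging over the random bits of a randomized algorithm gives the same bound for some fixed $T$. However, $\mathrm{OPT}\ge\gamma'>\gamma$.

All costs equal $\omega^2=O(n^{-2/3})$. Dividing rewards and costs by $V$ puts the rewards in $[0,1]$. ∎

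## 6 A 3/2-Approximation for Arbitrary Costs

**Theorem 6.1.** *For monotone submodular rewards and arbitrary costs, there is a deterministic polynomial-time $3/2$-approximation using value and demand queries.*

We guess the expensive members of $S^\star$ and keep them in both teams of Lemma 2.2. Pruning then loses more, because these agents are indivisible. Rounding the mixture loses less, because the two teams agree on them. The analysis balances these two effects.

**The algorithm.** Let $\eta$ be a small absolute constant. Record all singletons. Then do the following for every team $H$ with $|H|\le5/\eta$ and every positive multiple $x$ of $\eta$ in $[w(H),5]$.

1. Apply Lemma 2.2 with $G=H\cup\{i:w_i\le\eta\}$.
2. Starting from $C$, repeatedly add the agent of $D$ with the largest gain per unit of weight, until the weight reaches $x$ or $D$ is exhausted. Call the result $C^+$.
3. Record the pruning chains of $C^+$ and $D$.

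Return the best recorded team.

Scale so that $\mathrm{OPT}\in[1.499,1.5]$, and suppose that no recorded team has utility above $1$. Let $i^\star$ be a member of $S^\star$ of largest cost, and write
$$v=f(S^\star),\qquad h=\sqrt{c_{i^\star}},\qquad \mu=f_{i^\star}(S^\star),\qquad z=\sum_{i\in S^\star-i^\star}\sqrt{c_i}.$$
The singleton $\{i^\star\}$ shows that $\mu\le1+h^2$, so $1-t(S^\star)\le1/(1+h^2)$. With (2), this gives $1.499(1+h^2)\le6+h^2$. Hence $h^2<10$ and $v<16$.

**Lemma 6.2.** *Under these assumptions, $\sqrt v\le\sqrt{1+h^2/4}+h/2+\frac47z+O(\eta)$.*

*Proof.* Consider the iteration with $H=\{i\in S^\star:w_i>\eta\}$ and $w(S^\star)\le x\le w(S^\star)+\eta$. It exists by (1). Put
$$\bar v=(1-\theta)f(C)+\theta f(D)\ge v-\eta,\qquad \bar z=x-w(H),\qquad M=\sqrt{1+(h+\eta)^2/4}+\frac{x+\eta}2 .$$
Since $x\le h+z+2\eta$ and $\bar z\le z+O(\eta)$, it suffices to prove $\sqrt{\bar v}\le M+\bar z/14$.

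Lemma 2.1 gives $f(C)\le f(C^+)\le M^2$. We may assume that $\Delta=\bar v-M^2>0$. Then $y=w(D)-x>0$, and the slope $\sigma=(f(D)-f(C))/(w(D)-w(C))$ is positive. Also $f(D)\ge\bar v>f(C^+)$, so Step 2 does not exhaust $D$.

The agents available in Step 2 have total weight at most $y+\bar z$. As in Lemma 4.2, adding weight $a$ greedily closes at least an $a/(y+\bar z)$ fraction of the gap $f(D)-f(C)$. Here $a\ge x-w(C)$, so
$$\Delta\le\bar v-f(C^+)\le\frac{\sigma\,(x-w(C))\,(w(C)-w(H))}{y+\bar z}\le\frac{\sigma\bar z^2}{4(y+\bar z)} .$$
Lemma 2.1 also gives $\bar v+\sigma y=f(D)\le(M+y/2)^2$, that is, $\sigma\le M+y/4-\Delta/y$. Combining the two bounds, and writing $p=2y/(2y+\bar z)$,
$$\Delta\le\frac{(My+y^2/4)\,\bar z^2}{(2y+\bar z)^2}=\frac{M\bar z}2p(1-p)+\frac{\bar z^2}{16}p^2\le\frac{M^2\bar z}{8M-\bar z}.$$
Thus $\bar v\le M^2/(1-r)$, where $r=\bar z/(8M)<1/4$.

By (1), $\bar z\le\sqrt{\bar v}+O(\eta)\le\sqrt{4/3}\,M+O(\eta)\le1.2M$. So in fact $r\le0.15$. On $[0,0.15]$, convexity gives $(1-r)^{-1/2}\le1+4r/7$, which proves the claim. ∎

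*Proof of Theorem 6.1.* Let $\rho=148/99<1.495$. We show that $\mathrm{OPT}\le\rho+O(\eta)$, which is a contradiction for small $\eta$. Put
$$\hat h=\frac h{\sqrt v},\qquad \hat z=\frac{4z}{7\sqrt v},\qquad \hat\mu=\frac\mu v.$$

If $\hat\mu\ge1/\rho$, then $\mathrm{OPT}\le(1-h^2/\mu)v\le v/\mu\le\rho$, because $\mu-h^2\le1$. So assume $\hat\mu<1/\rho$. Cauchy–Schwarz, applied to $S^\star-i^\star$, gives
$$\frac{\mathrm{OPT}}v\le1-\frac{\hat h^2}{\hat\mu}-\frac{49}{16}\cdot\frac{\hat z^2}{1-\hat\mu}.$$

The number $\sqrt{1+h^2/4}+h/2$ is the positive root of $y(y-h)=1$. Since $z\le\sqrt v$, Lemma 6.2 implies
$$v\,(1-\hat z)(1-\hat z-\hat h)\le1+O(\eta).$$
It therefore suffices to prove
$$\rho(1-\hat z)(1-\hat z-\hat h)+\frac{\hat h^2}{\hat\mu}+\frac{49}{16}\cdot\frac{\hat z^2}{1-\hat\mu}\ge1 .$$

Minimizing over $\hat h$ leaves
$$\rho\Big(1-\frac{\rho\hat\mu}4\Big)(1-\hat z)^2+\frac{49}{16}\cdot\frac{\hat z^2}{1-\hat\mu}.$$
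The minimum of this over $\hat z$ is the reciprocal of
$$\frac1{\rho(1-\rho\hat\mu/4)}+\frac{16}{49}(1-\hat\mu).$$
This expression is convex in $\hat\mu$. It equals $\frac{99}{148}+\frac{16}{49}<1$ at $\hat\mu=0$, and $\frac{132}{148}+\frac{16}{148}=1$ at $\hat\mu=1/\rho$. So it is at most $1$ in between, as required. ∎

## A Deferred Proofs from Section 3

### A.1 The Shape of $P$ and $\xi$

*Proof of Lemma 3.1.* Put $s=(V-u)/X\le s_0$ and $F=u+\beta(V-u)$. Then $\Psi=(1-\beta)q$, where
$$q=1-\frac1F-\frac{F-u}{s^2}.$$
As a function of $F>0$, $q$ is strictly concave. Its maximum is attained at $F=s$ and equals $(s^2-(2+X)s+V)/s^2$. This is zero at $s=s_0$ and positive for $s<s_0$. In particular $P(u_0)=0$, and $P$ is continuous there.

*Parts 1 and 2.* Let $u>u_0$. If $u\le s$, the point $F=s$ corresponds to $\beta X=1+X-V/s$. This is at most $X/2$, because $V/s\ge V/s_0=2+X-s_0\ge1+X/2$.

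If $u>s$, then $u>1$, since $u+sX=V>1+X$. In this case $q$ is positive at $\beta=0$ and decreasing in $\beta$.

In both cases $P(u)>0$. Every maximizer of $\Psi$ satisfies $\beta\le1/2$, and also $F\le s$ if $\beta>0$. The maximizer is unique, because $\Psi$ is strictly log-concave in $\beta$ where it is positive. Hence $\beta(u)$ is continuous. By the envelope theorem, $P$ is continuously differentiable, and its derivative is
$$\partial_u\Psi=\frac{(1-\beta)^2}{F^2}-\frac{\beta(1-\beta)}{s^2}$$
evaluated at $\beta(u)$. This is nonnegative by the bounds on $\beta$ and $F$.

The displayed expression is strictly decreasing in $\beta$ on $[0,1/2]$. So $\beta(u)$ is nonincreasing.

*Part 3.* The set where $\beta(u)>0$ is an interval $(u_0,u_c)$, and $P(u)=1-1/u$ for $u\ge u_c$. In particular $u_c>1$.

Fix a point of this interval, and hold its optimal $F$ fixed while $u$ varies. With $z=V-F$ and $y=V-u$,
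$$\Psi=\frac zy\Big(1-\frac1F\Big)-\frac{zX^2(y-z)}{y^3},\qquad \frac{d^2\Psi}{dy^2}=\frac{2z}{y^3}\Big(1-\frac1F+\frac{3X^2(2z-y)}{y^2}\Big).$$
At the chosen point, $F>1$ and $z/y=1-\beta\ge1/2$, so the second derivative is positive. Thus $P$ is touched from below, locally at each point of $(u_0,u_c)$, by a strictly convex function. It follows that $P$ is convex on $[u_0,u_c]$.

*Part 4.* We have $\xi\xi'=P$ and $\xi''=(P'\xi^2-P^2)/\xi^3$. On $(u_0,u_c]$, convexity of $P$ gives
$$P(u)^2=2\int_{u_0}^uPP'\le P'(u)\,\xi(u)^2.$$
So $\xi''\ge0$ there. For $u\ge u_c$, the condition $\xi''(u)\ge0$ is equivalent to $\xi(u)\ge u-1$. In that range $\xi(u)^2-(u-1)^2$ has derivative $2(u-1)(1/u-1)\le0$. If the condition holds at $u$, it therefore holds throughout $[u_c,u]$. ∎

### A.2 The Bound $\rho^*>1.38$

*Proof of Lemma 3.2.* Take $X=3/2$ and $V=49/16$, so that $u_0=7/16$. We have $\partial_\beta\Psi(1.18,0)>0.004$. By Lemma 3.1, $P$ is convex on $[u_0,1.18]$.

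Each value of $P$ is the maximum of a log-concave function of one variable. The table gives the approximate maximizing $F$ and the value of $P$, rounded up.

| $u$ | 0.6 | 0.7 | 0.8 | 0.9 | 1 | 1.1 | 1.18 |
|---|---|---|---|---|---|---|---|
| $F\approx$ | 1.635 | 1.558 | 1.482 | 1.403 | 1.323 | 1.243 | 1.182 |
| $P(u)\le$ | 0.003 | 0.008 | 0.018 | 0.035 | 0.062 | 0.104 | 0.153 |

By convexity, the trapezoid rule overestimates the integral. It gives $\int_{u_0}^{1.18}P<0.0282$, so $\xi(1.18)<0.238$.

The segment from $(0.238,\,1.18)$ to $(X,V)$ is therefore admissible. It contains the point $(0.7428,\,1.933)$, where $v-x^2>1.381$. ∎

### A.3 Extremal Segments

*Proof of Lemma 3.3.* Write the line of the given segment as $y\mapsto\alpha+\sigma y$, and let $(x_0,v_0)$ be its original left endpoint. Since $\Gamma(y)-y^2\le4/3$, the line is above $\Gamma$ at $x$. It is on or below $\Gamma$ at $x_0$ and at $X$. This has four consequences.

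- $x_0<x<X$ and $\sigma>1$.
- By convexity of $\Gamma$, the line is on or below $\Gamma$ on $[0,x_0]$.
- $x_0<\sigma/2$, because $\alpha+\sigma y-y^2$ is larger at $x$ than at $x_0$.
- $\alpha>u_0$, by comparison with the line through $(0,u_0)$ and $(X,V)$.

The inequality $\alpha+\sigma\xi(u)\le u$ fails at $u_0$ and holds at $v_0$. Let $v_1$ be the first point where it holds, and let $x_1=\xi(v_1)\in(0,x_0]$. Then $(x_1,v_1)$ lies on the line, and $\xi'(v_1)\le1/\sigma$. This is our new endpoint. By Lemma 3.1, it remains to show that $x_1\ge v_1-1$.

Suppose that $x_1<v_1-1$. We have
$$1-\frac1{v_1}\le P(v_1)=x_1\xi'(v_1)\le\frac{x_1}\sigma<\frac12 .$$
So $1<v_1<2$ and $\sigma\le x_1v_1/(v_1-1)<v_1$. Also,
$$v-x^2\le\alpha+\frac{\sigma^2}4=v_1-\sigma x_1+\frac{\sigma^2}4 .$$

If $v_1\le4/3$, this is at most
$$v_1+\sigma^2\Big(\frac1{v_1}-\frac34\Big)\le2v_1-\frac34v_1^2\le\frac43.$$

If $v_1>4/3$, put $z=\sqrt{v_1}\in(1,\sqrt2)$. From $v_1\le\Gamma(x_1)$ we get $x_1\ge2(z-1)$. Since $0<\sigma/2-x_1\le x_1(2-v_1)/(2(v_1-1))$,
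$$v-x^2\le v_1-x_1^2+\Big(\frac\sigma2-x_1\Big)^2\le v_1-\frac{x_1^2\,v_1(3v_1-4)}{4(v_1-1)^2}\le\frac{z^2(5+2z-2z^2)}{(z+1)^2}.$$
The last expression is below $11/8$, because
$$11(z+1)^2-8z^2(5+2z-2z^2)=\Big(4z^2-2z-\frac{15}4\Big)^2+3\Big(z-\frac7{12}\Big)\Big(\frac74-z\Big)>0 .$$
Both cases contradict $v-x^2>11/8$. ∎
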